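# Nyström landmark sampling and Christoffel functions with negative weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a kernel matrix from a few data points, called landmarks. Fanuel, Schreurs and Suykens showed that their one-pass adaptive sampler reaches operator norm error about $2\lambda$ with probability $1-\delta$, provided that its oversampling factor $c$ is of order $\log(d_{\rm eff}/\delta)$. Here $d_{\rm eff}$ is the effective dimension at level $\lambda$. We prove that their sampler needs this logarithm, and we remove it by giving rejected points a negative weight in the Christoffel function.

For every $c>1$, the resulting sampler selects at most $c\,d_{\rm eff}$ landmarks on average, and every outcome has error below $\lambda/(c-1)$. Its inclusion probabilities of all orders obey determinantal bounds. A weighted version covers the regularized approximation. Both error constants are optimal for every $c$. The sampler also runs online, where its number of landmarks is optimal within a factor two and an additive constant, on every class of matrices defined by bounds on spectral tails.

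## 1 Introduction

A kernel method trained on $n$ points works with an $n\times n$ positive semidefinite matrix $K$. The Nyström method [WS] replaces $K$ by a low rank matrix built from a set of landmarks. Since the number of landmarks is the size of the resulting model, they should be few and not redundant. For an operator norm error of order $\lambda$, the natural budget is the effective dimension $d_{\rm eff}=\operatorname{Tr}K(K+\lambda\mathbb I)^{-1}$.

Fanuel, Schreurs and Suykens [FSS] proposed Randomized Adaptive Sampling (RAS), which makes one Bernoulli trial per point. Their main theorem requires logarithmic oversampling and allows a probability of failure. It bounds neither the size nor the redundancy of the sample, and they note that it does not improve on independent sampling. We give a sampler of the same form and the same cubic cost that removes these limitations.

**Leverage score sampling.** Independent sampling by ridge leverage scores (RLS) achieves error $O(\lambda)$ with logarithmic oversampling [AM, MM]. The online sampler of Cohen, Musco and Pachocki [CMP] and its kernel version [CLV], on which RAS builds, share this logarithm. So does the recent analysis for adaptive streams [GKPZZ]. Randomly pivoted Cholesky [CETW] also has operator norm guarantees [Ep], but it needs a logarithmic factor as well (Remark 1).

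**Determinantal Point Processes.** A determinantal point process (DPP) [KT] produces diverse samples. With $d_{\rm eff}$ landmarks on average, its expected error matrix has norm at most $\lambda$ [DKM, FSS2]. The norm of the error itself can be larger by a factor $d_{\rm eff}$ (Section 2.3). Our algorithm is the sequential DPP sampler of Poulson [Po] and of Launay, Galerne and Desolneux [LGD], applied with clipped probabilities to a matrix that is too large to define a DPP.

**Barrier methods.** The existence of a good set of $O(d_{\rm eff})$ landmarks is not new. Barrier and interlacing arguments construct such sets deterministically [BSS, SS, BDM, CXX], and they also give unweighted lower frame bounds [AB, BSU]. Kadison–Singer rounding [MSS], now available in polynomial time [EJ, JSS], gives two-sided bounds with prescribed weights once the oversampling exceeds a fixed constant. Ercan [Er] proves the existence of sparsifier distributions with prescribed first-order marginals.

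Closest to our proof are the randomized barrier method of Lee and Sun [LS], its one-sided version by Dolbeault and Chkifa [DC], and especially the Online-BSS algorithm of [CMP]. We borrow from them the idea of a barrier that is never crossed while its resolvent is controlled in expectation. Their weights depend on the history of the run, and the sample size of Online-BSS is governed by online leverage scores.

Our new observation is that, for the clipped DPP sampler, all principal minors can be controlled at once. This gives bounds on joint inclusion probabilities, sharp constants with weights fixed in advance, and an online sample size that can be smaller than the sum of the online leverage scores by an unbounded factor.

**Roadmap**

1. Section 2 recalls the theorem of [FSS] and shows that RAS needs its logarithm.
2. Section 3 introduces the sampler and relates it to Christoffel functions.
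3. Section 4 contains the main result and its optimality.
4. Section 5 treats online sampling. Proofs are given in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. The canonical basis vectors are $e_i$. For $\mathcal C\subseteq[n]$, $A_{\mathcal C}$ is the column submatrix and $A_{\mathcal{CC}}$ the principal submatrix indexed by $\mathcal C$. An empty determinant equals one. The eigenvalues of $K\succeq0$ are $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$, continued by zeros. A statement about a sampler holds *always* if it holds for every outcome of positive probability. Arithmetic is exact.

## 2 Kernel matrix approximation and Determinantal Point Processes

### 2.1 Nyström approximation

A sampling matrix $S$ for $\mathcal C$ has as columns positive multiples of $e_i$, $i\in\mathcal C$. The regularized and the common Nyström approximations are
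$$
L_{\lambda,S}(K)=KS(S^\top KS+\lambda\mathbb I)^{-1}S^\top K,
\qquad
L_{0,\mathcal C}(K)=K_{\mathcal C}K_{\mathcal{CC}}^+K_{\mathcal C}^\top .
$$
Let $K=B^\top B$, and let $\Pi$ project onto the orthogonal complement of the columns of $B_{\mathcal C}$. We use the standard identities
$$
K-L_{0,\mathcal C}(K)=B^\top\Pi B,
\qquad
K-L_{\lambda,S}(K)=\lambda B^\top(BSS^\top B^\top+\lambda\mathbb I)^{-1}B. \tag{1}
$$
They imply $0\preceq K-L_{0,\mathcal C}(K)\preceq K-L_{\lambda,S}(K)$.

The projector kernel matrix, the ridge leverage scores and the effective dimension are
$$
P=P_\lambda(K)=K(K+\lambda\mathbb I)^{-1},\qquad \ell_i=P_{ii},\qquad d_{\rm eff}=\operatorname{Tr}P .
$$

### 2.2 RLS sampling and RAS

Independent RLS sampling keeps $i$ with probability
$$
\pi_i=\min\{1,c\ell_i\}
$$
and uses the column $e_i/\sqrt{\pi_i}$.

RAS has two further parameters, $\gamma>0$ and $\epsilon\in(0,1)$. Given the current sampling matrix $S_{i-1}$, it accepts $i$ with probability $\min\{1,c\tilde l_i\}$, where
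$$
\tilde l_i=\min\Big\{1,\ \tfrac{3}{2\epsilon}\big[P_{n\gamma}(K)-L_{\epsilon,S_{i-1}}(P_{n\gamma}(K))\big]_{ii}\Big\}.
$$
An accepted column is divided by the square root of this probability.

Put $\lambda=\epsilon n\gamma/(1+\epsilon)$ and $g(a)=-W_{-1}(-1/a)\sim\log a$, where $W_{-1}$ is the lower branch of the Lambert function. Theorem 1 of [FSS] states that, if
$$
c\ge\max\Big\{\frac{28}{3}\,g\Big(\frac{700\,d_{\rm eff}}{3(1+\epsilon)\delta}\Big),\ \frac{1+\sqrt{37}}3\Big\},
$$
then with probability at least $1-\delta$,
$$
\|K-L_{\lambda,S}(K)\|\le 2\lambda\,\frac{1+\epsilon}{1-\epsilon}. \tag{2}
$$
A better analysis of RAS cannot remove the logarithm.

**Proposition 1 (The logarithm is necessary for RAS).** *Let $a,t>0$ and let $r\ge1$ be an integer. There is $K_0\succ0$ such that, for every $\lambda>0$, the matrix $K=\lambda K_0$ has $d_{\rm eff}\le r+1$ and the following property. Any sequential sampler whose conditional probability of accepting $i$ never exceeds $aK_{ii}/\lambda$ satisfies*
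$$
\Pr\big(\|K-L_{0,\mathcal C}(K)\|\le t\lambda\big)\le\exp(-re^{-2at}).
$$

The hypothesis holds with $a=c$ for RLS sampling. It holds with $a=3c/2$ for RAS, because $P_{n\gamma}(K)/\epsilon\preceq K/\lambda$. Thus, for $\delta\le1/2$, RAS can guarantee (2) with probability $1-\delta$ on all matrices with $d_{\rm eff}\le r+1$ only if
$$
c\ge\frac{1-\epsilon}{6(1+\epsilon)}\log\frac r{2\delta}.
$$

**Remark 1 (Random pivoting).** Randomly pivoted Cholesky draws each landmark proportionally to the residual diagonal. Take $K=\lambda\operatorname{Diag}(2t\mathbb I_r,\frac r\nu\mathbb I_\nu)$, so that $d_{\rm eff}\le2r$. Error at most $t\lambda$ requires all of the first $r$ indices. When $j$ of them are missing, the waiting time for the next one tends, as $\nu\to\infty$, to a geometric variable of mean $1+r/(2tj)$. For large $\nu$, more than $r\log r/(2t)$ pivots are therefore needed on average.

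### 2.3 DPP sampling

If $0\preceq Q\preceq\mathbb I$, the DPP with marginal kernel $Q$ is defined by $\Pr(\mathcal A\subseteq\mathcal C)=\det Q_{\mathcal{AA}}$. For $Q=P$, it satisfies [DKM, FSS2]
$$
\mathbb E|\mathcal C|=d_{\rm eff},\qquad \mathbb E\big(K-L_{0,\mathcal C}(K)\big)=\lambda P. \tag{3}
$$
A single sample can be much worse. For $K=(n-1)\lambda\mathbb I_n$, each index is omitted independently with probability $1/n$. The error then equals $\lambda d_{\rm eff}$ with probability at least $1-1/e$.

## 3 Christoffel functions and clipped determinantal sampling

### 3.1 The sampler

Oversampling suggests replacing $P$ by $cP$. In general, no DPP has this marginal kernel. The sequential sampler of [Po, LGD] nevertheless remains meaningful if its probabilities are clipped at one.

> **Algorithm 1: Clipped Determinantal Sampling (CDS).**
>
> **Input:** an $n\times n$ matrix $Q\succeq0$.
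>
> **Initialization:** $H_0=Q$ and $\mathcal C_0=\emptyset$.
>
> **For** $i=1,\dots,n$:
>
> 1. Set $h_i=H_{i-1}e_i$ and $s_i=[H_{i-1}]_{ii}$.
> 2. Draw $X_i\sim{\rm Bernoulli}(\min\{1,s_i\})$.
> 3. If $X_i=1$, set $\mathcal C_i=\mathcal C_{i-1}\cup\{i\}$ and $H_i=H_{i-1}-h_ih_i^\top/s_i$.
> 4. If $X_i=0$, set $\mathcal C_i=\mathcal C_{i-1}$ and $H_i=H_{i-1}+h_ih_i^\top/(1-s_i)$.
>
> **Return** $\mathcal C=\mathcal C_n$.

Acceptance implies $s_i>0$ and rejection implies $s_i<1$, so both updates are defined. The order of the points is arbitrary, and the cost is $O(n^3)$.

### 3.2 Conditioned Christoffel functions with negative weights

**Proposition 2 (Positivity).** *Let $Q=B^\top M^{-1}B$, where $M\succ0$ and $B$ has columns $b_1,\dots,b_n$. Define*
$$
V_i=\{f: b_j^\top f=0\text{ for all }j\in\mathcal C_i\},
\qquad
M_i=M-\sum_{j\in[i]\setminus\mathcal C_i}b_jb_j^\top .
$$
*Then always, for $0\le i\le n$, the form $M_i$ is positive definite on $V_i$, and*
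$$
H_i=B^\top U(U^\top M_iU)^{-1}U^\top B \tag{4}
$$
*whenever the columns of $U$ are a basis of $V_i$. If $V_i=\{0\}$, this means $H_i=0$. In particular, $H_i\succeq0$ and*
$$
\sum_{j\le i}(b_j^\top f)^2<f^\top Mf\qquad\text{for all } f\in V_i\setminus\{0\}. \tag{5}
$$

To interpret the scores, let $K=[k(x_i,x_j)]\succ0$ come from a reproducing kernel Hilbert space $\mathcal H$. The conditioned Christoffel function of [FSS] is
$$
C_{\mathcal C,\eta}(x_z)=\frac1n\inf\Big\{\sum_{j=1}^n\eta_jf(x_j)^2+\lambda\|f\|_{\mathcal H}^2:\ f(x_z)=1,\ f(x_j)=0\text{ for }j\in\mathcal C\Big\}.
$$
The infimum can be restricted to the span of the functions $k(x_j,\cdot)$. Identify this span isometrically with $\mathbb R^n$, so that $f(x_j)=[K^{1/2}f]_j$. For $Q=cP$, formula (4) with $B=\sqrt c\,K^{1/2}$ and $M=K+\lambda\mathbb I$ gives
$$
s_i=\frac{c}{n\,C_{\mathcal C_{i-1},\eta}(x_i)},
\qquad
\eta_j=\begin{cases}1-c&\text{if } j \text{ was rejected before step } i,\\ 1&\text{otherwise.}\end{cases}
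$$
RAS leaves the weight of a rejected point unchanged, and the DPP sets it to zero. For $c>1$, CDS makes it negative. A direction in which many points have been rejected then receives larger and larger scores, and a point is accepted with certainty before the form can lose positivity.

### 3.3 Inclusion probabilities

Clipping turns the defining identity of a DPP into an inequality.

**Proposition 3 (Determinantal bound).** *For every $Q\succeq0$, CDS satisfies $\mathbb EH_n\preceq Q$ and*
$$
\Pr(\mathcal A\subseteq\mathcal C)\le\det Q_{\mathcal{AA}}\qquad\text{for all }\mathcal A\subseteq[n]. \tag{6}
$$
*Consequently, for every $\rho>0$,*
$$
\mathbb E(1+\rho)^{|\mathcal C|}\le\det(\mathbb I+\rho Q). \tag{7}
$$

## 4 Randomized adaptive landmark sampling

For the common approximation we run CDS on $cP$. For the regularized approximation we add a diagonal term, which encodes the weights of the sampling matrix.

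**Theorem 1 (Main result).** *Let $K\succeq0$, $\lambda>0$ and $c>1$. Put $\pi_i=\min\{1,c\ell_i\}$.*

*(a) If CDS is run on $Q=cP$, then always*
$$
\|K-L_{0,\mathcal C}(K)\|<\frac{\lambda}{c-1}.
$$
*Moreover, for all $\mathcal A\subseteq[n]$,*
$$
\Pr(\mathcal A\subseteq\mathcal C)\le c^{|\mathcal A|}\det P_{\mathcal{AA}},
\qquad\text{and}\qquad
\mathbb E\big(K-L_{0,\mathcal C}(K)\big)\preceq\frac\lambda c\,P_{\lambda/c}(K).
$$

*(b) Let $D=(1-c^{-1/2})\operatorname{Diag}(\pi)$, and run CDS on*
$$
Q=D+\sqrt c\,(\mathbb I-D)^{1/2}P(\mathbb I-D)^{1/2}.
$$
*Let $S$ have columns $e_i/\sqrt{\pi_i}$, $i\in\mathcal C$. Then always*
$$
0\preceq K-L_{\lambda,S}(K)\preceq\frac{\lambda}{(1-c^{-1/2})^2}\,P .
$$

*(c) In both cases, $\Pr(\mathcal A\subseteq\mathcal C)\le\prod_{i\in\mathcal A}\pi_i$ for all $\mathcal A$, and $\mathbb E|\mathcal C|\le c\,d_{\rm eff}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
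$$
|\mathcal C|\le c\,d_{\rm eff}+\sqrt{2c\,d_{\rm eff}\log(1/\delta)}+\tfrac23\log(1/\delta).
$$

In particular, $c=6+4\sqrt2<12$ in part (b) gives $\|K-L_{\lambda,S}(K)\|\le2\lambda$ with no probability of failure, and this implies (2). For the common approximation, $c=3/2$ already gives error below $2\lambda$.

**Proposition 4 (Both constants are optimal).** *Fix $c>1$ and $\lambda>0$.*

*(a) If $0<\zeta<(c-1)^{-1}$, there is $K\succ0$ such that every $\mathcal C$ with $|\mathcal C|\le c\,d_{\rm eff}$ has $\|K-L_{0,\mathcal C}(K)\|>\zeta\lambda$.*

*(b) If $0<\zeta<(1-c^{-1/2})^{-2}$, there is $K\succ0$ such that every $\mathcal C$ with $|\mathcal C|\le c\,d_{\rm eff}$ has $\|K-L_{\lambda,S}(K)\|>\zeta\lambda$, where $S$ has columns $e_i/\sqrt{\pi_i}$.*

Any sampler with $\mathbb E|\mathcal C|\le c\,d_{\rm eff}$ returns a set of at most that size with positive probability. Hence no such sampler can always achieve a smaller constant than in (a), or, with the RLS weights, than in (b).

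**Remark 2 (Deterministic selection).** Let $\omega_j\ge0$ be costs. The proof of Proposition 3 shows that
$$
\sum_{j\in\mathcal C_i}\omega_j+\sum_{j>i}\omega_j[H_i]_{jj}
$$
is a supermartingale. At each step, choose an outcome of positive probability that does not increase it. This gives, in one deterministic pass, the error bound of (a) or (b) at total cost at most $c\sum_j\omega_j\ell_j$.

**Large data sets.** The cubic cost can be avoided by the usual device of presampling. The determinantal bound survives this step.

**Proposition 5 (Presampling).** *Let $c>1$ and $t,\delta\in(0,1)$. Keep each index independently with a probability $q_i\in(0,1]$ satisfying $q_i\ge\min\{1,2t^{-2}\ell_i\log(n/\delta)\}$. Let $S_0$ have the corresponding columns $e_i/\sqrt{q_i}$. Run CDS on $cP_\lambda(S_0^\top KS_0)$, and regard its output as a subset of $[n]$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which*
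$$
\|K-L_{0,\mathcal C}(K)\|<\lambda\Big(\frac{c}{(c-1)(1-t)}-1\Big),
$$
*and, for all $\mathcal A$,*
$$
\Pr(\mathcal E\text{ and }\mathcal A\subseteq\mathcal C)\le\Big(\frac c{1-t}\Big)^{|\mathcal A|}\det P_{\mathcal{AA}}.
$$

Only overestimates of the scores are needed, and the recursive method of [MM] computes them without forming $K$. The logarithm then affects the running time but not the number of landmarks.

**Discussion.** Part (b) uses exactly the weights of independent RLS sampling, and no group of points is selected together more often than under that scheme. The gain over Proposition 1 therefore comes from the dependence between the trials. This is the advantage of adaptivity that [FSS] observed numerically but did not prove.

Part (a) keeps two benefits of a DPP. Nearly dependent points are rarely selected together, and the mean error is at most that of (3) at the smaller level $\lambda/c$. Unlike the DPP, CDS has no bad outcomes.

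Our argument bounds the sampled covariance from below, which is all that Nyström approximation requires. It does not give a two-sided spectral sparsifier.

## 5 Online landmark sampling

Like RAS, Theorem 1 uses a matrix that depends on the whole data set. Suppose now that the points of a fixed sequence arrive one at a time, and that each must be accepted or rejected irrevocably. Let $K^{(i)}$ be the leading $i\times i$ block of $K$. For a tolerance $\tau>0$, we require
$$
\|K^{(i)}-L_{0,\mathcal C\cap[i]}(K^{(i)})\|<\tau\qquad\text{for every } i. \tag{8}
$$
The first $i$ decisions of CDS use only the leading $i\times i$ block of its input. Thus CDS on $K/\tau$ is an online rule. Like Online-BSS, it retains information about rejected points. Define
$$
N_\tau(K)=\inf_{\rho>0}\frac{\log\det(\mathbb I+\rho K/\tau)}{\log(1+\rho)}.
$$

**Theorem 2 (Online sampling).** *Let $K\succeq0$ and $\tau>0$.*

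*(a) CDS on $K/\tau$ always satisfies (8), and $\mathbb E|\mathcal C|\le N_\tau(K)$. For each $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
|\mathcal C|\le\frac{\log\det(\mathbb I+\rho K/\tau)+\log(1/\delta)}{\log(1+\rho)}.
$$

*(b) If $N_\tau(K)>2$, there is a matrix $K'\succ0$ of size at least $N_\tau(K)/2-1$ such that*
$$
\sum_{j>k}\sigma_j(K')\le\sum_{j>k}\sigma_j(K)\qquad\text{for all }k\ge0,
$$
*and such that the only set satisfying (8) for $K'$ is the set of all indices.*

Consider any class of matrices, of arbitrary sizes, defined by upper bounds on the sums $\sum_{j>k}\sigma_j$. If some rule satisfies (8) on this class with at most $m$ landmarks on average, then CDS uses at most $2m+2$ on average. It does so without knowing the class.

**Discussion.** Online leverage scores lead to the quantity $\log\det(\mathbb I+K/\tau)$ [CMP, CLV], with an additional logarithmic factor unless a barrier is used. This is the case $\rho=1$ above. The optimized ratio is familiar from determinant counting for the threshold rule of [EMM], but that rule controls only the diagonal of the error.

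The optimization can change the order of the bound. Suppose that $\sigma_j(K)\le\tau\kappa e^{-j}$, with $\kappa\ge e^2$. Then $\log\det(\mathbb I+K/\tau)$ can be asymptotic to $\frac12\log^2\kappa$. Taking $\rho=\kappa$ instead gives
$$
\mathbb E|\mathcal C|\le\frac1{\log\kappa}\int_0^\infty\log(1+\kappa^2e^{-x})\,dx\le\frac{2\log^2\kappa+2}{\log\kappa}\le2\log\kappa+1,
$$
where we used $\log(1+e^y)\le\max\{y,0\}+e^{-|y|}$. Conversely, apply Lemma 1 of Appendix D to the eigenvalues $\tau\kappa e^{-j}$, $j\le\lfloor2\log\kappa\rfloor-1$. It shows that $\lfloor2\log\kappa\rfloor-1$ landmarks can be necessary. On this class, CDS is optimal to within three landmarks.

The lower bound of [CMP] concerns two-sided weighted approximation, so it does not conflict with Theorem 2.

## 6 Conclusion

The logarithmic oversampling in the main theorem of [FSS] is necessary for RAS, and it disappears once rejected points receive a negative weight. Any oversampling factor above one then gives an optimal error bound on every outcome, together with determinantal bounds on the inclusion probabilities. The same bounds give a nearly optimal online sampler. The behaviour of the algorithm in finite precision remains to be studied.

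## A Proof of the result of Section 2

### Proof of Proposition 1

Let $\eta=\min\{1/2,1/(rt)\}$. Choose an integer $m>3at/2$ so large that $(1-\frac{3at}{2m})^m\ge e^{-2at}$. Let $K_0$ be block diagonal, with $r$ blocks equal to $\frac tm(\mathbf 1\mathbf 1^\top+\eta\mathbb I_m)$.

Each block has one eigenvalue larger than $t$ and $m-1$ eigenvalues equal to $t\eta/m$. Hence $d_{\rm eff}\le r(1+t\eta)\le r+1$.

Every conditional acceptance probability is at most $3at/(2m)$. Given any history of the earlier blocks, a block therefore receives no landmark with probability at least $e^{-2at}$. Such a block appears unchanged in $K-L_{0,\mathcal C}(K)$, whose norm then exceeds $t\lambda$. The probability that no block is missed is at most $(1-e^{-2at})^r\le\exp(-re^{-2at})$. ∎

## B Proof of the results of Section 3

### B.1 Proof of Proposition 2

If $M_i$ is positive definite on $V_i$, then each $b_j$ has a unique representer $w_j\in V_i$, defined by
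$$
f^\top M_iw_j=f^\top b_j\qquad\text{for all }f\in V_i.
$$
It equals $U(U^\top M_iU)^{-1}U^\top b_j$. Thus (4) is equivalent to $[H_i]_{kj}=b_k^\top w_j$ for all $k,j$.

We argue by induction, the case $i=0$ being the hypothesis on $Q$. Let $w_j$ be the representers at step $i-1$, and write $H=H_{i-1}$. Then
$$
s:=s_i=b_i^\top w_i=w_i^\top M_{i-1}w_i\ge0.
$$

**Acceptance.** Here $s>0$, $M_i=M_{i-1}$ and $V_i\subseteq V_{i-1}$, so positivity is preserved. Put $w_j'=w_j-H_{ij}w_i/s$. Then $b_i^\top w_j'=0$, so $w_j'\in V_i$. For $f\in V_i$,
$$
f^\top M_iw_j'=f^\top b_j-\frac{H_{ij}}s f^\top b_i=f^\top b_j.
$$
Thus the $w_j'$ are the new representers, and $b_k^\top w_j'=H_{kj}-H_{ki}H_{ij}/s=[H_i]_{kj}$.

**Rejection.** Here $s<1$, $V_i=V_{i-1}$ and $M_i=M_{i-1}-b_ib_i^\top$. For $f\in V_i$, the Cauchy–Schwarz inequality gives
$$
(b_i^\top f)^2=(f^\top M_{i-1}w_i)^2\le s\,f^\top M_{i-1}f.
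$$
Hence $f^\top M_if\ge(1-s)f^\top M_{i-1}f$, and positivity is preserved. Put $w_j'=w_j+H_{ij}w_i/(1-s)$. Then $b_i^\top w_j'=H_{ij}/(1-s)$, and for $f\in V_i$,
$$
f^\top M_iw_j'=f^\top b_j+\frac{H_{ij}}{1-s}f^\top b_i-(f^\top b_i)(b_i^\top w_j')=f^\top b_j.
$$
Again these are the new representers, and $b_k^\top w_j'=H_{kj}+H_{ki}H_{ij}/(1-s)=[H_i]_{kj}$.

Finally, (5) restates positivity, because the terms with $j\in\mathcal C_i$ vanish on $V_i$. ∎

### B.2 Proof of Proposition 3

Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ trials. Write $H_i=H_{i-1}+\xi_ih_ih_i^\top$. There are three cases.

- If $s_i=0$, then $h_i=0$, because $H_{i-1}\succeq0$.
- If $0<s_i<1$, then $\mathbb E_{i-1}\xi_i=-s_i/s_i+(1-s_i)/(1-s_i)=0$.
- If $s_i\ge1$, then $\xi_i=-1/s_i<0$.

In all cases $\mathbb E_{i-1}H_i\preceq H_{i-1}$, so $\mathbb EH_n\preceq Q$.

Fix $\mathcal A$, put $\mathcal A_i=\mathcal A\setminus[i]$, and define
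$$
Z_i=\Big(\prod_{j\in\mathcal A\cap[i]}X_j\Big)\det[H_i]_{\mathcal A_i\mathcal A_i}.
$$
We show that $(Z_i)$ is a supermartingale. Let $G$ and $h$ be the restrictions of $H_{i-1}$ and $h_i$ to $\mathcal A_i$.

Suppose first that $i\notin\mathcal A$, so that $\mathcal A_i=\mathcal A_{i-1}$. The matrix determinant lemma gives
$$
\det(G+\xi_ihh^\top)=\det G+\xi_i\,h^\top\operatorname{adj}(G)\,h.
$$
The adjugate of $G\succeq0$ is positive semidefinite. Since $h=0$ or $\mathbb E_{i-1}\xi_i\le0$, we obtain $\mathbb E_{i-1}Z_i\le Z_{i-1}$.

Suppose next that $i\in\mathcal A$. If $s_i=0$, then $Z_i=0\le Z_{i-1}$. Otherwise, Schur's determinant formula gives
$$
\begin{aligned}
\mathbb E_{i-1}\big(X_i\det[H_i]_{\mathcal A_i\mathcal A_i}\big)
&=\min\{1,s_i\}\det\big(G-hh^\top/s_i\big)\\
&=\frac{\min\{1,s_i\}}{s_i}\det[H_{i-1}]_{\mathcal A_{i-1}\mathcal A_{i-1}}.
\end{aligned}
$$
Again $\mathbb E_{i-1}Z_i\le Z_{i-1}$.

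Therefore $\Pr(\mathcal A\subseteq\mathcal C)=\mathbb EZ_n\le Z_0=\det Q_{\mathcal{AA}}$. Summing over $\mathcal A$,
$$
\mathbb E(1+\rho)^{|\mathcal C|}=\sum_{\mathcal A}\rho^{|\mathcal A|}\Pr(\mathcal A\subseteq\mathcal C)\le\sum_{\mathcal A}\rho^{|\mathcal A|}\det Q_{\mathcal{AA}}=\det(\mathbb I+\rho Q).
$$
This proves (6) and (7). ∎

## C Proof of the results of Section 4

### C.1 Proof of Theorem 1

**The common approximation.** Apply Proposition 2 with $B=\sqrt c\,K^{1/2}$ and $M=K+\lambda\mathbb I$. Let $U$ be an orthonormal basis of $V_n$, and put $Y=U^\top K^{1/2}$. By (1), the error is $R:=K-L_{0,\mathcal C}(K)=Y^\top Y$. Since $U^\top b_j=0$ for $j\in\mathcal C$,
$$
U^\top M_nU=U^\top(M-BB^\top)U=\lambda\mathbb I-(c-1)YY^\top.
$$
This matrix is positive definite, so $\|R\|=\|YY^\top\|<\lambda/(c-1)$. If $V_n=\{0\}$, then $R=0$ and the bound also holds. The bound on inclusion probabilities is (6).

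**The mean error.** By (4) and the push-through identity,
$$
H_n=cY^\top\big(\lambda\mathbb I-(c-1)YY^\top\big)^{-1}Y=cR\big(\lambda\mathbb I-(c-1)R\big)^{-1}.
$$
Thus $R=\varphi(H_n)$, where
$$
\varphi(x)=\frac{\lambda x}{c+(c-1)x}=\frac\lambda{c-1}\Big(1-\frac c{c+(c-1)x}\Big).
$$
Matrix inversion is convex and order reversing on positive definite matrices. Hence $\varphi$ is concave and order preserving on positive semidefinite matrices. Proposition 3 gives
$$
\mathbb ER\preceq\varphi(\mathbb EH_n)\preceq\varphi(cP)=\lambda K(cK+\lambda\mathbb I)^{-1}=\frac\lambda cP_{\lambda/c}(K).
$$
This proves (a).

**The sample size.** Put $\alpha=1-c^{-1/2}$ and $d_j=\alpha\pi_j<1$. In case (a), $Q_{jj}=c\ell_j$. In case (b),
$$
Q_{jj}=d_j+\sqrt c\,(1-d_j)\ell_j\le\alpha c\ell_j+\sqrt c\,\ell_j=c\ell_j.
$$
Let $\mathcal A'=\{j\in\mathcal A:c\ell_j<1\}$. By (6) and Hadamard's inequality,
$$
\Pr(\mathcal A\subseteq\mathcal C)\le\Pr(\mathcal A'\subseteq\mathcal C)\le\prod_{j\in\mathcal A'}c\ell_j=\prod_{j\in\mathcal A}\pi_j.
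$$
With $m=c\,d_{\rm eff}$, it follows that $\mathbb E|\mathcal C|\le m$ and that
$$
\mathbb E(1+\rho)^{|\mathcal C|}\le\prod_j(1+\rho\pi_j)\le e^{\rho m}\qquad(\rho>0).
$$
The right side is the generating function of a Poisson variable of mean $m$. The usual Chernoff calculation therefore gives $\Pr(|\mathcal C|\ge m+x)\le\exp(-x^2/(2m+2x/3))$. Taking $x=\sqrt{2m\log(1/\delta)}+\frac23\log(1/\delta)$ proves (c).

**The regularized approximation.** By (c), an index with $\pi_j=0$ is never accepted. Hence $d_j>0$ for $j\in\mathcal C$. Let $\psi_j=P^{1/2}e_j$, and define
$$
b_j=\big(c^{1/4}\sqrt{1-d_j}\,\psi_j,\ \sqrt{d_j}\,e_j\big)\in\mathbb R^{2n}.
$$
Their Gram matrix is the matrix $Q$ of part (b), so Proposition 2 applies with $M=\mathbb I_{2n}$.

Fix $u\in\mathbb R^n$, put $a_j=c^{1/4}\psi_j^\top u$, and let $f=(u,v)$ with
$$
v_j=\begin{cases}-a_j\sqrt{(1-d_j)/d_j}&\text{if } j\in\mathcal C,\\[2pt] a_j\sqrt{d_j/(1-d_j)}&\text{if } j\notin\mathcal C.\end{cases}
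$$
Then $b_j^\top f=0$ for $j\in\mathcal C$, so $f\in V_n$. For $j\notin\mathcal C$ we have $b_j^\top f=a_j/\sqrt{1-d_j}$. Inequality (5) gives
$$
\sum_{j\notin\mathcal C}\frac{a_j^2}{1-d_j}\le\|u\|^2+\sum_{j\in\mathcal C}\frac{1-d_j}{d_j}a_j^2+\sum_{j\notin\mathcal C}\frac{d_j}{1-d_j}a_j^2 ,
$$
that is,
$$
\sum_{j=1}^na_j^2\le\|u\|^2+\sum_{j\in\mathcal C}\frac{a_j^2}{d_j}.
$$
Divide by $\sqrt c$. Since $u$ is arbitrary,
$$
P\preceq(1-\alpha)\mathbb I+\alpha^{-1}P^{1/2}SS^\top P^{1/2}.
$$
Multiplying on both sides by $(K+\lambda\mathbb I)^{1/2}$ and rearranging, we find
$$
K^{1/2}SS^\top K^{1/2}+\alpha\lambda\mathbb I\succeq\alpha^2(K+\lambda\mathbb I).
$$
As $\alpha<1$, identity (1) now gives
$$
K-L_{\lambda,S}(K)=\lambda K^{1/2}\big(K^{1/2}SS^\top K^{1/2}+\lambda\mathbb I\big)^{-1}K^{1/2}\preceq\lambda\alpha^{-2}P.
$$
This proves (b). ∎

### C.2 Proof of Proposition 4

For (a), take $K=\sigma\mathbb I_n$ with $\zeta\lambda<\sigma<\lambda/(c-1)$. Then $c\,d_{\rm eff}=nc\sigma/(\sigma+\lambda)<n$. Every set with $|\mathcal C|\le c\,d_{\rm eff}$ omits an index, so its error equals $\sigma$.

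For (b), we use two classical facts about an $r\times m$ matrix $W$ of independent standard Gaussian entries.

- If $r\to\infty$ and $m/r\to y>1$, the empirical law of the singular values of $W/\sqrt r$ converges in probability to a law with support $[\sqrt y-1,\sqrt y+1]$. The extreme singular values converge to the endpoints. These are the Marchenko–Pastur and Bai–Yin theorems [BS].
- If $F$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(F(W)\le\mathbb EF(W)-x)\le e^{-x^2/(2L^2)}$ for $x>0$ [BLM].

**Choice of the matrix.** Fix $\varepsilon\in(0,1)$ and an integer $\nu\ge c$ with $(1\pm\nu^{-1/2})^2\in(1-\varepsilon,1+\varepsilon)$. Put $n=\nu r$, $m=\lfloor cr\rfloor$ and $\beta=\sqrt c-1+\varepsilon$. Let $G$ be an $r\times n$ standard Gaussian matrix with columns $g_j$. With probability tending to one as $r\to\infty$:

1. $(1-\varepsilon)n\mathbb I\preceq GG^\top\preceq(1+\varepsilon)n\mathbb I$;
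2. $\|g_j\|^2\ge(1-\varepsilon)r$ for all $j$;
3. every $r\times m$ column submatrix has smallest singular value at most $\beta\sqrt r$.

Property 1 follows from the Bai–Yin theorem. Property 2 follows from the exponential lower tail of a $\chi^2$ variable and a union bound.

For property 3, let $\varsigma_1,\dots,\varsigma_r$ be the singular values of $W$, and set
$$
F(W)=\frac1r\sum_{j=1}^r\max\{\beta-\varsigma_j/\sqrt r,\,0\}.
$$
The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $F$ is $1/r$-Lipschitz. By the Marchenko–Pastur theorem, $\mathbb EF(W)$ has a positive limit. Hence $\Pr(F(W)=0)\le e^{-\theta r^2}$ for some $\theta>0$ and all large $r$. There are at most $2^{\nu r}$ submatrices, so a union bound proves property 3.

**The error.** Fix $G$ with these properties. Put $B=\sqrt{\lambda/(\varepsilon n)}\,G$ and $K=B^\top B$. Then $d_{\rm eff}<r$ and
$$
\ell_j=g_j^\top(GG^\top+\varepsilon n\mathbb I)^{-1}g_j\ge\frac{(1-\varepsilon)r}{(1+2\varepsilon)n}.
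$$
Since $\nu\ge c$, each $\pi_j$ is at least $c$ times the right side.

If $|\mathcal C|\le c\,d_{\rm eff}$, then $|\mathcal C|\le m$. For any set of at most $m$ indices, property 3 gives a unit vector $u$ with $\|G_{\mathcal C}^\top u\|^2\le\beta^2r$. By (1),
$$
\frac{\|K-L_{\lambda,S}(K)\|}{\lambda}\ge\frac{u^\top BB^\top u}{u^\top BSS^\top B^\top u+\lambda}
\ge\frac{1-\varepsilon}{\dfrac{(1+2\varepsilon)\beta^2}{(1-\varepsilon)c}+\varepsilon}.
$$
As $\varepsilon\to0$, the right side tends to $(1-c^{-1/2})^{-2}$. It therefore exceeds $\zeta$ for small $\varepsilon$.

Finally, add a small positive multiple of $\mathbb I$ to $K$. By continuity, this preserves $d_{\rm eff}<r$ and the strict error bounds for the finitely many sets of size at most $m$. ∎

### C.3 Proof of Proposition 5

Let $\Sigma=K^{1/2}S_0S_0^\top K^{1/2}$, and define
$$
\mathcal E=\{\Sigma+\lambda\mathbb I\succeq(1-t)(K+\lambda\mathbb I)\}.
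$$
We use the matrix Chernoff bound [Tr]: if independent $n\times n$ positive semidefinite matrices have norm at most $L$ and their sum has mean $\mathbb I$, then the sum has an eigenvalue below $1-t$ with probability at most $ne^{-t^2/(2L)}$.

After multiplication on both sides by $(K+\lambda\mathbb I)^{-1/2}$, the matrix $\Sigma+\lambda\mathbb I$ is such a sum, with $L=t^2/(2\log(n/\delta))$. Indeed, the terms with $q_i<1$ have norm at most $\ell_i/q_i\le L$. The other terms are deterministic and can be split into pieces of norm at most $L$. Hence $\Pr(\mathcal E)\ge1-\delta$.

By the push-through identity, the input of CDS is $Q=B^\top M^{-1}B$ with $B=\sqrt c\,K^{1/2}S_0$ and $M=\Sigma+\lambda\mathbb I$. Let $f$ be a unit vector orthogonal to $K^{1/2}e_j$ for all $j\in\mathcal C$. Inequality (5) gives $(c-1)f^\top\Sigma f<\lambda$. On $\mathcal E$ it follows that
$$
(1-t)(f^\top Kf+\lambda)<\frac{c\lambda}{c-1}.
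$$
By (1), this is the stated error bound.

On $\mathcal E$ we also have $Q\preceq\frac c{1-t}S_0^\top PS_0$. Given a presample in $\mathcal E$ that contains $\mathcal A$, inequality (6) bounds the probability of $\mathcal A\subseteq\mathcal C$ by
$$
\Big(\frac c{1-t}\Big)^{|\mathcal A|}\frac{\det P_{\mathcal{AA}}}{\prod_{i\in\mathcal A}q_i}.
$$
The presample contains $\mathcal A$ with probability $\prod_{i\in\mathcal A}q_i$, which proves the claim. ∎

## D Proof of the results of Section 5

**Lemma 1.** *Let $\sigma'_1,\dots,\sigma'_m>0$ have geometric mean at least $\tau$. There is an $m\times m$ matrix $K'\succ0$ with these eigenvalues for which only $\mathcal C=[m]$ satisfies (8).*

*Proof.* By the geometric mean decomposition [JHL], there is a real upper triangular matrix $T$ with singular values $\sqrt{\sigma'_j}$ whose diagonal entries all equal the geometric mean of these singular values. Put $K'=T^\top T$. The squared distance from column $i$ of $T$ to the span of the earlier columns is $T_{ii}^2\ge\tau$. If $i\notin\mathcal C$, then (1) shows that the error at time $i$ has $(i,i)$ entry at least $\tau$. This violates (8). ∎

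### Proof of Theorem 2

**The upper bound.** Apply Proposition 2 with $B=K^{1/2}$ and $M=\tau\mathbb I$. Let $\Pi_i$ project onto $V_i$. Since $K^{(i)}=B_{[i]}^\top B_{[i]}$, formulas (1) and (5) show that the error at time $i$ has norm
$$
\|\Pi_iB_{[i]}B_{[i]}^\top\Pi_i\|<\tau.
$$
The two bounds on $|\mathcal C|$ follow from (7), by Jensen's and Markov's inequalities respectively.

**Compressing the spectrum.** For (b), rescale so that $\tau=1$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero eigenvalues of $K$, and put $T_k=\sum_{j>k}\sigma_j$.

For $m\in[r]$, let $k$ be the smallest element of $\{0,\dots,m-1\}$ with $\sigma_{k+1}\le T_k/(m-k)$. It exists, since $m-1$ qualifies. Put $\mu=T_k/(m-k)$. If $k\ge1$, minimality gives $(m-k+1)\sigma_k>\sigma_k+T_k$, so $\sigma_k>\mu$. Hence the sequence of length $m$
$$
\sigma^{(m)}=(\sigma_1,\dots,\sigma_k,\mu,\dots,\mu)
$$
is positive and nonincreasing.

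Its tail after position $l\le k$ equals $T_l$. For $k<l\le m$, its tail is $T_k-(l-k)\mu\le T_l$, because $\sigma_j\le\mu$ for $j>k$. Thus $\sigma^{(m)}$ satisfies the required tail bounds.

Call $m$ *good* if the product of the entries of $\sigma^{(m)}$ is at least one. By Lemma 1, it suffices to find a good $m\ge N_1(K)/2-1$.

**Finding a good size.** Letting $\rho\to\infty$ shows that $N_1(K)\le r$. We are therefore done if every $m\in[r]$ is good. Otherwise, let $m$ be the smallest integer that is not good, with its associated $k$ and $\mu$. Then $\mu<1$ and
$$
\sum_{j\le k}\log(\sigma_j/\mu)<m\log(1/\mu).
$$
Choose $\rho=1/\mu-1$. For $j\le k$, since $\sigma_j\ge\mu$,
$$
\log(1+\rho\sigma_j)\le\log(\sigma_j/\mu)+\log(1+\rho\mu)\le\log(\sigma_j/\mu)+1-\mu.
$$
The remaining eigenvalues contribute at most $\rho T_k=(m-k)(1-\mu)$. Therefore
$$
\log\det(\mathbb I+\rho K)\le m\log(1/\mu)+m(1-\mu)\le2m\log(1/\mu)=2m\log(1+\rho).
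$$
So $N_1(K)\le2m$. Since $N_1(K)>2$, we have $m\ge2$. Then $m-1$ is good and $m-1\ge N_1(K)/2-1$. ∎
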